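# Bayesian Object Identification: Sharp Error Bounds for Simple Selection among Independent Variants in Uniformly Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $b$ observations (variants) is regular, and its position is sought. A simple selector in the sense of Ritter and Gallegos scores each observation separately and takes the highest score. We determine how much this can cost when the variants are independent, have arbitrary distributions without atoms, and appear in uniformly random order. If the Bayesian selector has error probability $0<\varepsilon\le 1/2$, then the infimum of the error probabilities of simple selectors is at most $1-(1-(1-2\varepsilon)^b)/(2b\varepsilon)$. This bound is attained for every $b\ge2$ and every such $\varepsilon$, and we find all possible pairs of the two errors. In the same setting, an explicit simple selector errs at most $b-1$ times as often as the Bayesian one. This factor cannot be lowered, even for Gaussian variants with a common covariance matrix.

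## 1. INTRODUCTION

This paper is about the error incurred by identifying an object from separate scores. We are shown $b$ observations, called *variants*, in an unknown order and have to point to a distinguished one, the *regular variant*. The Bayesian solution uses the joint distribution of all variants. Ritter and Gallegos [15] studied the *simple selectors*

$$SS^\rho(x_1,\dots,x_b)=\operatorname*{argmax}_h\; q_h f^\rho_{Z_1}(x_h),$$

where $f^\rho_{Z_1}$ is the density of the regular variant with respect to a reference measure $\rho$ and $q_h$ is the prior probability of position $h$. They gave conditions under which some $\rho$ makes this selector optimal. For independent variants, their Corollary 3.8 requires the irregular ones to be identically distributed. Parameter estimation in the presence of variants was taken up in [8].

Irregular variants of different origins need not have the same distribution. The posterior probabilities are then given by permanents, and all simple selectors may be suboptimal. We ask: *given the Bayesian error, how large can the error of the best simple selector be for independent variants?*

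Write $\mathrm{err}_{BS}$ for the Bayesian error probability and $\mathrm{err}_{SS}$ for the infimum of the error probabilities of all simple selectors. Suppose that the variants are independent, that their distributions have no atoms, and that their order is uniformly random. Theorem 3.7 states that

$$\mathrm{err}_{BS}\le \mathrm{err}_{SS}\le\Psi_b(\mathrm{err}_{BS}),\qquad \Psi_b(\varepsilon):=1-\int_0^1\bigl(1-u\min\{2\varepsilon,1\}\bigr)^{b-1}du, \tag{1}$$

and that every pair of nonnegative numbers allowed by (1) occurs. With ten variants and a Bayesian error of 5%, for instance, the largest possible value of $\mathrm{err}_{SS}$ is $0.9^{10}\approx 34.9\%$. For independent variants in uniform order we also show that the simple selector whose reference measure is the distribution of a single observation has error at most $(b-1)\,\mathrm{err}_{BS}$.

The closest comparisons known to us belong to compound decision theory. There, simple rules are compared with permutation invariant ones; see Hannan and Robbins [11], Greenshtein and Ritov [9], and the recent nonasymptotic results of Han and Niles-Weed [10] and Liang and Han [12]. These authors bound differences of risks for losses that add over the coordinates, with constants depending on the family of distributions. The bound (1) concerns a single choice, does not depend on the distributions, and remains informative for arbitrarily small errors. To our knowledge, no bound of this kind has been given for variant selection with $b\ge3$.

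Our main step, Theorem 3.5, turns a selector on a finite state space into one randomized p-value that is valid for all irregular variants at once. Its mean does not exceed the error of the selector. For comparisons of two objects, a conversion without loss is known: Ailon and Mohri [1] turn a preference function into a random ranking with the same bipartite loss, removing a factor 2 from a result of Balcan et al. [2]. In our problem, an argument familiar from posterior predictive p-values [13, 16] would also lose a factor 2. The difficulty is to remove this factor for $b-1$ different distributions with the same score.

Section 2 contains the model, the extremal examples, and two examples showing what happens without independence or with unequal priors. The bounds are proved in Section 3. In Section 4 we compute both errors asymptotically for Gaussian variants with small noise.

*General notation.* The state space $E$ is Polish, $P$ denotes probability and $\mathbb E$ expectation. We write $1..b=\{1,\dots,b\}$, $n=b-1\ge 1$, and $t_+=\max\{t,0\}$. The array $x_{\hat h}$ is $x\in E^b$ with its $h$th entry deleted. A distribution is *diffuse* if it has no atoms, and $\lambda_A$ is the uniform distribution on an interval $A$. The standard normal distribution function is $\Phi$.

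## 2. BAYESIAN AND SIMPLE SELECTION AMONG INDEPENDENT VARIANTS

### 2.1. The Statistical Model

We use the model of [15]. The variants $Z_1,\dots,Z_b$ take values in $E$ and have distributions $P_1,\dots,P_b$. The regular one is $Z_1$. *Except in Example 2.4.2, the variants are independent.* We observe $X=(Z_{T(1)},\dots,Z_{T(b)})$, where the random permutation $T$ is independent of the variants, and we put $q_h=P[T(h)=1]>0$. The permutation $T$ is *regular* if $P[T=\pi]=q_h/n!$ whenever $\pi(h)=1$. It is *uniform* if, in addition, all $q_h$ equal $1/b$.

A *selector* is a Markov kernel $S$ from $E^b$ to $1..b$. Its error probability is

$$\mathrm{err}(S)=\sum_\pi P[T=\pi]\int\bigl(1-S(x,\pi^{-1}(1))\bigr)\prod_{i=1}^b P_{\pi(i)}(dx_i). \tag{2}$$

The Bayesian selector chooses uniformly among the positions of largest posterior probability. It attains the minimum $\mathrm{err}_{BS}$ of (2).

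Let $\mu=\sum_iP_i$ and choose densities $g_i=dP_i/d\mu\ge0$ with $\sum_ig_i=1$. If $T$ is uniform, the Bayesian selector maximizes

$$h\mapsto g_1(x_h)\,\operatorname{per}\bigl(g_j(x_k)\bigr)_{j\ge2,\;k\ne h}, \tag{3}$$

where per denotes the permanent.

### 2.2. Definition: Simple and Pooled Selectors

A *score* is a measurable function $f:E\to[0,\infty]$. The *simple selector* $SS_f$ maximizes $q_hf(x_h)$. Ties are broken in favor of the largest label, where the labels $U_1,\dots,U_b$ of the variants are uniform on $[0,1]$ and independent of each other and of everything else. We say that a variant, or its position, *outranks* another one if it is preferred in this order. We put

$$\mathrm{err}_{SS}=\inf_f\,\mathrm{err}(SS_f).$$

If $T$ is uniform, a strictly increasing transformation of $f$ does not change the selector, so we may assume $1\le f\le2$. Then $f$ is a density of $P_1$ with respect to $\rho=P_1/f$. Our simple selectors are therefore those of [15].

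Let $\bar P=\frac1n\sum_{j\ge2}P_j$, with density $\bar g=\frac1n\sum_{j\ge2}g_j$. The *pooled selector* is the simple selector with score $f^*=g_1/\bar g$, where $f^*=\infty$ on $\{\bar g=0\}$. If $P_1\ll\bar P$, it is $SS^{\bar P}$. Since $f^*=ng_1/(1-g_1)$, for uniform $T$ it also equals $SS^\rho$ with $\rho=\mu/b$, the distribution of a single observation.

### 2.3. Notation

The function $\Psi_b$ is defined in (1). It is continuous and increases strictly from $0$ to $1-1/b$ on $[0,1/2]$. Beyond $1/2$ it stays at $1-1/b$, the error of guessing. Explicitly,

$$\Psi_b(\varepsilon)=1-\frac{1-(1-2\varepsilon)^b}{2b\varepsilon},\qquad 0<\varepsilon\le\tfrac12 .$$

On this interval, $\Psi_2(\varepsilon)=\varepsilon$ and $\Psi_3(\varepsilon)=2\varepsilon-\frac43\varepsilon^2$. Moreover, $\Psi_b(\varepsilon)/\varepsilon\to b-1$ as $\varepsilon\to0$.

### 2.4. Examples

Let $A_2,\dots,A_b,C_2,\dots,C_b$ be disjoint unit intervals in $\mathbb R$.

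**2.4.1. The extremal family.** Let $T$ be uniform, let $\theta,\eta\in[0,1]$, and put

$$P_1=\frac1n\sum_{j\ge2}\lambda_{A_j},\qquad P_j=\theta\bigl((1-\eta)\lambda_{A_j}+\eta P_1\bigr)+(1-\theta)\lambda_{C_j}\quad(j\ge2).$$

We claim:

(a) $\mathrm{err}_{SS}=\Psi_b(\theta/2)$ for all $\eta$;

(b) $\mathrm{err}_{BS}=\theta/2$ if $\eta=0$, and $\mathrm{err}_{BS}=\Psi_b(\theta/2)$ if $\eta=1$.

*Proof.* (a) Fix a score $f$. Let $G_i(x,u)$ be the probability that $(f(Z_i),U_i)$ exceeds $(f(x),u)$ lexicographically. The randomized probability transform $Y=G_1(Z_1,U_1)$ is uniform on $[0,1]$. From $\bar P\ge\theta P_1$ we obtain $\frac1n\sum_{j\ge2}G_j\ge\theta G_1$. By the inequality of the arithmetic and geometric means,

$$1-\mathrm{err}(SS_f)=\mathbb E\prod_{j\ge2}\bigl(1-G_j(Z_1,U_1)\bigr)\le\mathbb E(1-\theta Y)^n=1-\Psi_b(\theta/2).$$

If $f$ is the indicator of $\bigcup_jA_j$, then $G_j(Z_1,U_1)=\theta(1-U_1)$ for $j\ge2$, and equality holds.

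(b) Let $\eta=0$. Exactly one of the sets $A_j\cup C_j$ contains two observations. Call those of the two that lie in $A_j$ *candidates*. The regular variant is a candidate. With probability $\theta$ there is a second one, and then (3) has the same value for both. Hence $\mathrm{err}_{BS}=\theta/2$.

If $\eta=1$, all densities are constant on $\bigcup_jA_j$. The posterior distribution is then uniform on the observations in this set, so the optimal selector in (a) is Bayesian. ∎

**2.4.2. Dependent variants.** Let $b\ge3$, let $T$ be uniform, let $Z_2,\dots,Z_b$ be independent and uniform on $\mathbb R/\mathbb Z$, and let $Z_1=Z_2+\dots+Z_b$. Almost surely, the regular position is the only $h$ with $2X_h=\sum_kX_k$. Thus $\mathrm{err}_{BS}=0$.

However, any $b-1$ of the variants are independent and identically distributed. For every score, $Z_1$ therefore outranks all of $Z_2,\dots,Z_{b-1}$ with probability $1/(b-1)$, and $\mathrm{err}_{SS}\ge1-1/(b-1)$. So (1) fails if only the proper subfamilies of the variants are independent.

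**2.4.3. Unequal priors.** Let $b=3$, let $0<\delta\le1/2$, and let $T$ be regular with $q=(1-2\delta^2,\delta^2,\delta^2)$. Put

$$P_1=\delta\lambda_{A_2}+(1-\delta)\lambda_{A_3},\quad P_2=\tfrac12(\lambda_{A_2}+\lambda_{C_2}),\quad P_3=\delta\lambda_{A_3}+(1-\delta)\lambda_{C_3}.$$

Choosing the candidate with the smallest position fails only if $T(1)\ne1$ and there are two candidates. Hence $\mathrm{err}_{BS}\le2\delta^2(\delta/2+\delta)=3\delta^3$.

Now consider the events

$$\{T=(1,3,2),\,Z_1\in A_2,\,Z_3\in A_3\},\qquad\{T=(2,1,3),\,Z_2\in A_2,\,Z_1\in A_3\},$$

where permutations are written as lists of values. Each has probability at least $\delta^2/8$. Given either of them, $(X_1,X_2)$ is uniform on $A_2\times A_3$. A simple selector errs on the first event if position 2 outranks position 1, and on the second event otherwise. Thus $\mathrm{err}_{SS}\ge\delta^2/8$, and $\mathrm{err}_{SS}/\mathrm{err}_{BS}\ge1/(24\delta)$.

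## 3. SHARP BOUNDS ON THE ERROR PROBABILITY

We begin with the pooled selector, for which atoms and unequal priors are allowed.

### 3.1. Theorem

*Let the variants be independent and let $T$ be regular. Then*

$$\mathrm{err}(SS_{f^*})\le(b-1)\,\kappa(q)\,\mathrm{err}_{BS},\qquad \kappa(q)=\frac{\sum_{h<k}\sqrt{q_hq_k}}{\sum_{h<k}\min\{q_h,q_k\}}.$$

*In particular, $\mathrm{err}(SS_{f^*})\le(b-1)\,\mathrm{err}_{BS}$ if $T$ is uniform.*

*Proof.* For a distribution $\nu$ on $E$ put

$$I(\nu)=\iint\min\{f^*(x),f^*(y)\}\,\nu(dx)\,\nu(dy)=\int_0^\infty\nu[f^*>t]^2\,dt.$$

The second expression shows that $I$ is convex.

The pooled selector errs only if some position $k$ outranks the regular position $h$. Given $T(h)=1$, the pair $(X_h,X_k)$ has distribution $P_1\otimes\bar P$. When $(X_h,X_k)=(x,y)$, the comparison of $h$ and $k$ favors the larger of $q_hg_1(x)\bar g(y)$ and $q_k\bar g(x)g_1(y)$. Combining the terms $(h,k)$ and $(k,h)$ of the union bound, we obtain

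$$\mathrm{err}(SS_{f^*})\le\sum_{h<k}\iint\min\{q_hg_1(x)\bar g(y),\,q_k\bar g(x)g_1(y)\}\,\mu(dx)\,\mu(dy). \tag{4}$$

The double integral equals $\int_0^\infty\bar P[q_hf^*>t]\,\bar P[q_kf^*>t]\,dt$. By the Cauchy–Schwarz inequality,

$$\mathrm{err}(SS_{f^*})\le I(\bar P)\sum_{h<k}\sqrt{q_hq_k}. \tag{5}$$

Next let $S$ be any selector. Denote by $e_j$ the expression (2) with $P_1$ replaced by the finite measure $f^*P_j$. Since $P_1\ge\frac1n\sum_{j\ge2}f^*P_j$, we have $\mathrm{err}(S)\ge\frac1n\sum_{j\ge2}e_j$.

Fix $j\ge2$ and $h<k$. Pair each of the $(n-1)!$ permutations $\pi$ satisfying $\pi(h)=1$, $\pi(k)=j$ with the one that has these two values exchanged. Let $\nu_\pi$ be the product measure with factors $P_j$ at $h$ and $k$ and $P_{\pi(i)}$ at all other positions $i$. The pair contributes to $e_j$ the amount

$$\frac1{n!}\int\bigl[q_hf^*(x_h)(1-S(x,h))+q_kf^*(x_k)(1-S(x,k))\bigr]\,\nu_\pi(dx).$$

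As $S(x,h)+S(x,k)\le1$, this is at least $\min\{q_h,q_k\}\,I(P_j)/n!$. Summing and using the convexity of $I$, we find

$$\mathrm{err}(S)\ge\frac1n\,I(\bar P)\sum_{h<k}\min\{q_h,q_k\}.$$

A comparison with (5) completes the proof. ∎

In Example 2.4.3 we have $\kappa(q)\le1/\delta$, so the bound has the correct order there.

We turn to the exact bound (1). *For the rest of the paper, $T$ is uniform.*

### 3.2. Notation and Remarks

(a) A *p-value* is a measurable function $p:E\times[0,1]\to[0,1]$ such that

$$P[p(Z_j,U_j)\le t]\le t\qquad\text{for all } t\in[0,1]\text{ and all }j\in2..b.$$

(b) A selector is *symmetric* if $S(x,h)=\varphi(x_h;x_{\hat h})$ for a function $\varphi$ that is symmetric in its last $n$ arguments. By (3), the Bayesian selector is symmetric. For a symmetric selector and $j\ge2$ we put

$$\begin{aligned}\ell(x)&=1-\mathbb E\,\varphi(x;Z_2,\dots,Z_b),\\ W_j(x,y)&=\mathbb E\,\varphi(x;Z_2,\dots,Z_{j-1},y,Z_{j+1},\dots,Z_b),\\ a_j(x)&=\int W_j(y,x)\,P_j(dy).\end{aligned}$$

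Given $Z_1=x$, the number $\ell(x)$ is the probability of an error and $a_j(x)$ is the probability that $Z_j$ is selected. In particular, $\mathrm{err}(S)=\int\ell\,dP_1$.

The following inequality has the form of Gale's condition on the degrees of a bipartite graph [7].

### 3.3. Lemma

*We have $\sum_{j\ge2}a_j=\ell$ and, for all $j\ge2$ and all Borel sets $A,B\subseteq E$,*

$$\int_A\ell\,dP_j+\int_Ba_j\,dP_j\ge P_j(A)\,P_j(B). \tag{6}$$

*Proof.* The identity follows by taking expectations in $\sum_hS((x,Z_2,\dots,Z_b),h)=1$.

By independence, $\ell(x)=\int(1-W_j(x,y))\,P_j(dy)$. The two integrals in (6) are therefore at least the integrals over $A\times B$, with respect to $P_j\otimes P_j$, of $1-W_j$ and of $W_j$, respectively. ∎

The next lemma treats one irregular variant at a time. Its lower bound (i) is the same for all of them, which will allow us to combine the results. The construction follows the pattern of Edmonds' greedy algorithm for polymatroids [5].

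### 3.4. Lemma

*Let $\nu$ be a distribution on a finite set $E$ and let $\ell,a:E\to[0,1]$ satisfy*

$$\int_A\ell\,d\nu+\int_Ba\,d\nu\ge\nu(A)\,\nu(B)\qquad(A,B\subseteq E). \tag{7}$$

*Then there is a measurable function $p:E\times[0,1]\to[0,1]$ such that*

(i) *$p(x,u)\ge\ell(x)u$ for all $x$ and $u$;*

(ii) *$\int_0^1\bigl(p(x,u)-\ell(x)u\bigr)\,du\le a(x)/2$ for all $x$;*

(iii) *$(\nu\otimes\lambda_{[0,1]})[p\le t]\le t$ for all $t\in[0,1]$.*

*Proof.* Where $\nu(x)=0$ we may put $p(x,u)=\ell(x)u$, so assume $\nu>0$. Let $U$ be uniform on $[0,1]$. The distribution function of $\ell(x)U$ on $[0,1]$ is

$$c_x(t)=\min\{1,t/\ell(x)\},$$

with $c_x=1$ if $\ell(x)=0$. For $B\subseteq E$ put $H_B(t)=\int_Bc_x(t)\,\nu(dx)$. This function is continuous, concave and nonnegative, and $H_B\le H_B(1)=\nu(B)$. We first show

$$\int_0^1(H_B(t)-t)_+\,dt\le\frac12\int_Ba\,d\nu. \tag{8}$$

Let $\tau$ be the largest $t\in[0,1]$ with $H_B(t)\ge t$. Then $\tau=H_B(\tau)\le\nu(B)$, and $H_B(t)\ge t$ on $[0,\tau]$ by concavity. Distinguishing the cases $\ell(x)\le\tau$ and $\ell(x)>\tau$, one finds

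$$\int_0^\tau c_x(t)\,dt-\frac\tau2\,c_x(\tau)=\frac12(\tau-\ell(x))_+ .$$

Put $A=\{x\in B:\ell(x)<\tau\}$. The left side of (8) equals

$$\int_0^\tau H_B(t)\,dt-\frac\tau2H_B(\tau)=\frac12\int_A(\tau-\ell)\,d\nu\le\frac12\Bigl(\nu(A)\nu(B)-\int_A\ell\,d\nu\Bigr).$$

Now (8) follows from (7).

Given an enumeration $\omega=(x_1,\dots,x_m)$ of $E$, let $H_i=H_{\{x_1,\dots,x_i\}}$ and $H_0=0$. Define functions $F^\omega_{x}$ on $[0,1]$ by

$$\begin{aligned}\nu(x_i)F^\omega_{x_i}(t)&=\min\{t,H_i(t)\}-\min\{t,H_{i-1}(t)\}\\&=\min\bigl\{\nu(x_i)c_{x_i}(t),\,(t-H_{i-1}(t))_+\bigr\}.\end{aligned}$$

The function $(t-H_{i-1}(t))_+$ is convex, nonnegative, and zero at $0$, hence nondecreasing. Its value at $1$ is at least $\nu(x_i)$. Thus the $F_x=F^\omega_x$ are continuous distribution functions on $[0,1]$, and they satisfy

$$F_x\le c_x,\qquad\sum_x\nu(x)F_x(t)\le t. \tag{9}$$

Consider the finite matrix

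$$M(x,\omega)=\nu(x)\Bigl(\int_0^1(c_x-F^\omega_x)\,dt-\frac{a(x)}2\Bigr).$$

By telescoping and (8), we have for every $i$

$$\sum_{l\le i}M(x_l,\omega)=\int_0^1(H_i(t)-t)_+\,dt-\frac12\int_{\{x_1,\dots,x_i\}}a\,d\nu\le0.$$

Given weights $s_x\ge0$, choose $\omega$ so that $s_{x_1}\ge\dots\ge s_{x_m}$. Summation by parts gives $\sum_xs_xM(x,\omega)\le0$. By the minimax theorem for matrix games, there is a probability vector $(w_\omega)$ with $\sum_\omega w_\omega M(x,\omega)\le0$ for every $x$. The mixtures $F_x=\sum_\omega w_\omega F^\omega_x$ still satisfy (9), and in addition

$$\int_0^1(c_x-F_x)\,dt\le a(x)/2\qquad(x\in E). \tag{10}$$

Finally, let $p(x,u)=\min\{t\in[0,1]:F_x(t)\ge u\}$, so that $p(x,U)$ has distribution function $F_x$. The two inequalities in (9) yield (i) and (iii). The left side of (10) equals $\mathbb Ep(x,U)-\mathbb E\,\ell(x)U$, which yields (ii). ∎

### 3.5. Theorem

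*Let $E$ be finite and let the variants be independent. For every symmetric selector, with conditional error probability $\ell$, there is a p-value $p$ such that*

$$\int_0^1p(x,u)\,du\le\ell(x)\qquad\text{for all }x\in E.$$

*In particular, for uniform $T$, some p-value satisfies $\mathbb E\,p(Z_1,U_1)\le\mathrm{err}_{BS}$.*

*Proof.* By (6), Lemma 3.4 applies to $(P_j,\ell,a_j)$ for each $j\ge2$ and yields a function $p_j$. Put $p=\max_jp_j$. By 3.4(iii), $p$ is a p-value. By 3.4(i),

$$p(x,u)\le\ell(x)u+\sum_{j\ge2}\bigl(p_j(x,u)-\ell(x)u\bigr).$$

Integrating and using 3.4(ii) and Lemma 3.3, we obtain

$$\int_0^1p(x,u)\,du\le\frac{\ell(x)}2+\frac12\sum_{j\ge2}a_j(x)=\ell(x).\qquad∎$$

To use a p-value as a score, we first make its power function concave. This randomization is known from the convex hull of a ROC curve [14].

### 3.6. Lemma

*Let the variants be independent and let $p$ be a p-value with $\mathbb E\,p(Z_1,U_1)\le\varepsilon$. Then there is a p-value $p'$ such that*

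$$P\bigl[p'(Z_1,U_1)<p'(Z_j,U_j)\text{ for all }j\ge2\bigr]\ge1-\Psi_b(\varepsilon).$$

*Proof.* Let $F_i$ be the distribution function of $p(Z_i,U_i)$, and let $\hat F$ be the least concave majorant of $F_1$ on $[0,1]$. Since $F_1$ is nondecreasing and upper semicontinuous, $\hat F$ is nondecreasing and continuous and agrees with $F_1$ at $0$ and $1$. The set $\{F_1<\hat F\}$ is a countable union of disjoint open intervals $]\alpha,\beta[$, on each of which $\hat F$ is affine.

Split the label $u$ into two independent uniform labels $u',u''$. If $p(x,u')$ lies in one of the intervals $]\alpha,\beta]$, put $p'(x,u)=\alpha+(\beta-\alpha)u''$. Otherwise put $p'(x,u)=p(x,u')$. The distribution function of $p'(Z_i,U_i)$ arises from $F_i$ by linear interpolation on the intervals $[\alpha,\beta]$. Hence $p'$ is a p-value, and $p'(Z_1,U_1)$ has distribution function $\hat F$.

By Khinchin's theorem [6, Section V.9], a random variable in $[0,1]$ whose distribution function is concave there is distributed as $\Theta U$, where $\Theta\in[0,1]$ and the uniform variable $U$ are independent. Here $\mathbb E\Theta=2\int_0^1(1-\hat F)\,dt\le\min\{2\varepsilon,1\}$. By independence of the variants and Jensen's inequality, the probability in question is at least

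$$\mathbb E\bigl(1-p'(Z_1,U_1)\bigr)^n=\int_0^1\mathbb E(1-u\Theta)^n\,du\ge\int_0^1(1-u\,\mathbb E\Theta)^n\,du\ge1-\Psi_b(\varepsilon).\qquad∎$$

We can now prove the main result.

### 3.7. Theorem

*Let $b\ge2$ and let $T$ be uniform.*

(a) *If the variants are independent and their distributions are diffuse, then*
$$\mathrm{err}_{BS}\le\mathrm{err}_{SS}\le\Psi_b(\mathrm{err}_{BS}).$$

(b) *Conversely, if $0\le\varepsilon\le s\le\Psi_b(\varepsilon)$, there are independent real-valued variants with Lebesgue densities such that $\mathrm{err}_{BS}=\varepsilon$ and $\mathrm{err}_{SS}=s$.*

*Proof.* (a) The first inequality is clear. For the second, fix a finite Borel partition of $E$ and let $\chi(x)$ be the cell containing $x$. The $\chi(Z_i)$ are independent variants with a finite state space. Let $\varepsilon_\chi$ be their Bayesian error. Theorem 3.5 and Lemma 3.6 provide a function $p'$ such that $p'(\chi(Z_i),U_i)$ has its unique minimum at $i=1$ with probability at least $1-\Psi_b(\varepsilon_\chi)$.

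We eliminate the labels by the method of Dvoretzky, Wald, and Wolfowitz [4]. By Lyapunov's theorem, a finite-dimensional atomless vector measure has convex range [3]. Every Borel set can therefore be split into two parts that have equal measure under each of $P_1,\dots,P_b$. Bisect every cell repeatedly in this way, and let $v(x)\in[0,1]$ be the number whose binary digits record the successive parts containing $x$. Under each $P_i$, the function $v$ is uniform and independent of $\chi$.

The pairs $(\chi(Z_i),v(Z_i))$ thus have the same joint distribution as the pairs $(\chi(Z_i),U_i)$. So the score $f(x)=2-p'(\chi(x),v(x))$ satisfies $\mathrm{err}(SS_f)\le\Psi_b(\varepsilon_\chi)$.

Now let $\chi$ run through a refining sequence of partitions generating the Borel $\sigma$-algebra. By martingale convergence,

$$\varepsilon_\chi=1-\mathbb E\max_hP[T(h)=1\mid\chi(X_1),\dots,\chi(X_b)]\longrightarrow\mathrm{err}_{BS}.$$

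The claim follows from the continuity of $\Psi_b$.

(b) Since $s\le1-1/b$, there is $\theta\in[0,1]$ with $\Psi_b(\theta/2)=s$. Strict monotonicity of $\Psi_b$ on $[0,1/2]$ gives $\theta/2\le\varepsilon$. In Example 2.4.1 with this $\theta$, we have $\mathrm{err}_{SS}=s$ for all $\eta$.

The joint distribution of the variants is continuous in $\eta$ with respect to total variation, so $\mathrm{err}_{BS}$ is continuous in $\eta$. It equals $\theta/2$ at $\eta=0$ and $s$ at $\eta=1$. Hence it takes the value $\varepsilon$. ∎

### 3.8. Corollary

*For independent variants with diffuse distributions and uniform $T$, the following hold.*

(a) *If $\mathrm{err}_{BS}<1/2$, some simple selector is better than guessing. For every $\varepsilon\in[1/2,1-1/b]$, there is a model with $\mathrm{err}_{BS}=\varepsilon$ in which none is.*

(b) *The smallest constant $C$ such that $\mathrm{err}_{SS}\le C\,\mathrm{err}_{BS}$ in all such models is $b-1$.*

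*Proof.* Part (a) follows from Theorem 3.7 and 2.3. In (b), the constant $b-1$ suffices by Theorem 3.1. No smaller one does, by Theorem 3.7(b) and $\Psi_b(\varepsilon)/\varepsilon\to b-1$. ∎

### 3.9. Remarks

(a) Inequality (6) with $A=B=\{2\ell\le t\}$, together with $a_j\le\ell$, gives $P_j[2\ell\le t]\le t$. Thus $\min\{2\ell,1\}$ is a p-value. This is the doubling argument known from Meng [13] and from Wang's p\*-values [16]. It leads only to the bound $\Psi_b(2\,\mathrm{err}_{BS})$. Lemma 3.4 uses (6) with $A\ne B$ and keeps track of which irregular variant causes the error.

(b) If there are atoms, Theorem 3.7(a) applies to the labeled variants $(Z_i,U_i)$, which have the same Bayesian error. The bound therefore holds for all distributions if scores may be randomized.

Random tie breaking alone does not suffice. Let $b=3$, let $E$ have three points, and let

$$P_1=(0.4,\,0.6,\,0),\qquad P_2=(1,\,0,\,0),\qquad P_3=(0,\,0.9,\,0.1).$$

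Counting candidates as in 2.4.1 gives $\mathrm{err}_{BS}=0.47$. It is best to rank the third point last. Preferring the first point, preferring the second, and tying the two then succeed with probabilities $0.2$, $0.35$, and $0.35$, respectively. Hence $\mathrm{err}_{SS}=0.65>0.646>\Psi_3(0.47)$.

(c) The pooled selector attains the best linear bound, but it need not satisfy (1). Let $b\ge3$, $P_j=\lambda_{A_j}$, and $P_1=\sum_jw_j\lambda_{A_j}$ with a unique largest weight $w$. The pooled selector always chooses in the corresponding interval and succeeds with probability $w/2$. If $w$ is close to $1/(b-1)$, this is worse than guessing.

## 4. INDEPENDENT GAUSSIAN VARIANTS WITH SMALL NOISE

The irregular variants in the worst case of Example 2.4.1 are mutually singular. We now show that the factor $b-1$ also appears in a Gaussian location model. Let $T$ be uniform and let

$$Z_i\sim N(m_i,\sigma^2V),\qquad i\in1..b, \tag{11}$$

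be independent in $\mathbb R^d$, where $V$ is positive definite and $m_j\ne m_1$ for $j\ge2$. The means and $V$ are fixed, and $\sigma\to0$.

Let $\Delta^2=\min_{j\ge2}(m_j-m_1)^TV^{-1}(m_j-m_1)$. Let $v_1,\dots,v_r$ be the *distinct* irregular means attaining this minimum, and let $b_i$ be the number of variants with mean $v_i$. Put $Q_\sigma=\Phi\bigl(-\Delta/(\sqrt2\,\sigma)\bigr)$.

### 4.1. Lemma

*Let $\gamma_u$ denote the density of $N(u,\sigma^2I)$ on $\mathbb R^D$. Let $u\ne v$ and $\alpha,\beta>0$, and let $K$ be a Borel neighborhood of $w=(u+v)/2$. Then, as $\sigma\to0$,*

$$\int_K\min\{\alpha\gamma_u,\beta\gamma_v\}\,dx\sim2\sqrt{\alpha\beta}\;\Phi\Bigl(-\frac{\|u-v\|}{2\sigma}\Bigr).$$

*Proof.* Take the first coordinate axis along $v-u$, put $c=\|u-v\|/(2\sigma)$, and substitute $x=w+\sigma(s/c,z)$ with $z\in\mathbb R^{D-1}$. With $\phi$ the standard normal density on $\mathbb R^D$, the left side becomes

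$$\frac{e^{-c^2/2}}c\iint1_K\bigl(w+\sigma(s/c,z)\bigr)\,\phi(s/c,z)\,\min\{\alpha e^{-s},\beta e^s\}\,ds\,dz.$$

By dominated convergence, the double integral tends to $2\sqrt{\alpha\beta}/\sqrt{2\pi}$. Finally, $\Phi(-c)\sim e^{-c^2/2}/(c\sqrt{2\pi})$. ∎

### 4.2. Proposition

*In the model (11), as $\sigma\to0$,*

$$\mathrm{err}_{BS}\sim\Bigl(\sum_{i\le r}b_i\Bigr)Q_\sigma,\qquad \mathrm{err}_{SS}\sim\mathrm{err}(SS_{f^*})\sim\Bigl(\sum_{i\le r}\sqrt{b_i}\Bigr)^2Q_\sigma .$$

*Proof.* After an affine transformation, $V=I$ and $m_1=0$.

*The Bayesian error.* The conditional mean of $X$ given $T$ is uniformly distributed on the set $\mathcal M\subset\mathbb R^{bd}$ of distinct rearrangements of $(m_1,\dots,m_b)$, and it determines the regular position. Two elements of $\mathcal M$ with different regular positions have distance at least $\sqrt2\,\Delta$. Equality holds exactly when one arises from the other by exchanging $m_1$ with a mean of norm $\Delta$. Call such elements neighbors. Each element has $b'=\sum_{i\le r}b_i$ neighbors.

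Choosing the element of $\mathcal M$ closest to $X$ gives, by the union bound, $\mathrm{err}_{BS}\le(b'+o(1))Q_\sigma$.

Conversely, place a ball around the midpoint of each pair of neighbors. Choose the radius, independently of $\sigma$, so small that the $b'$ balls belonging to any one element are disjoint. No decision is correct for both elements of a pair. By Lemma 4.1, each of the $b'|\mathcal M|/2$ pairs contributes on its ball at least $(2+o(1))Q_\sigma/|\mathcal M|$ to the error. This proves the first claim.

*The pooled selector.* Extend the list $(v_i,b_i)$ to all distinct irregular means. The right side of (4) does not depend on the dominating measure. Since $\min\{\sum_is_i,\sum_kt_k\}\le\sum_{i,k}\min\{s_i,t_k\}$ for nonnegative numbers, (4) implies

$$\mathrm{err}(SS_{f^*})\le\frac12\sum_{i,k}\iint\min\{b_i\gamma_0(x)\gamma_{v_i}(y),\,b_k\gamma_{v_k}(x)\gamma_0(y)\}\,dx\,dy. \tag{12}$$

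Apply Lemma 4.1 in $\mathbb R^{2d}$ to the means $(0,v_i)$ and $(v_k,0)$. The integral is $(2\sqrt{b_ib_k}+o(1))Q_\sigma$ if $i,k\le r$, and $o(Q_\sigma)$ otherwise. This gives the required upper bound.

*Arbitrary simple selectors.* For $i\le r$ choose disjoint balls $K_i$ around $v_i/2$ with fixed radii less than $\Delta/2$. Let $J$ be the set of $j\ge2$ with $\|m_j\|=\Delta$, and write $m_j=v_{i(j)}$. Given any score, let $D_j$ be the event that $Z_j\in K_{i(j)}$ and $Z_j$ outranks $Z_1$. For $l\in J\setminus\{j\}$, this event is independent of $Z_l$. Hence

$$\mathrm{err}(SS_f)\ge P\Bigl[\bigcup_{j\in J}D_j\Bigr]\ge\Bigl(1-\sum_{l\in J}P[Z_l\in K_{i(l)}]\Bigr)\sum_{j\in J}P[D_j].$$

The first factor tends to 1 and does not depend on $f$.

Let $R(x,y)$ be the probability that an observation $y$ outranks an observation $x$, so that $R(x,y)+R(y,x)=1$. Then

$$\sum_{j\in J}P[D_j]\ge\sum_{i,k\le r}\iint_{K_k\times K_i}b_i\gamma_0(x)\gamma_{v_i}(y)R(x,y)\,dx\,dy.$$

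Exchange $(x,k)$ with $(y,i)$ and average the two expressions. The result is at least

$$\frac12\sum_{i,k\le r}\iint_{K_k\times K_i}\min\{b_i\gamma_0(x)\gamma_{v_i}(y),\,b_k\gamma_{v_k}(x)\gamma_0(y)\}\,dx\,dy.$$

This expression is free of $f$. Since $K_k\times K_i$ is a neighborhood of $(v_k/2,v_i/2)$, Lemma 4.1 shows that it has the same asymptotic value as the right side of (12). ∎

### 4.3. Corollary

*In the model (11), if the irregular means are pairwise distinct and have the same Mahalanobis distance from $m_1$, then $\mathrm{err}_{SS}/\mathrm{err}_{BS}\to b-1$ as $\sigma\to0$. If $r=1$, the ratio tends to $1$.* ∎

### 4.4. Discussion

(a) The first case of Corollary 4.3 occurs for every $b$ already in the plane, with $V=I$ and the irregular means on a circle around $m_1$. The proof shows where the factor comes from. To leading order, the Bayesian selector errs only when $Z_1$ and some $Z_j$ deviate toward each other, which can happen in $b-1$ ways. A simple selector is also misled when $Z_1$ deviates toward any other irregular mean while $Z_j$ deviates toward $m_1$. This gives $(b-1)^2$ ways in all.

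(b) For uniform $T$, the pooled selector needs only the distribution of the regular variant and that of a single, unidentified observation. With this information it attains the best possible factor for independent variants, and it is asymptotically best among simple selectors in the model (11). The scores constructed for Theorem 3.7 use all the distributions $P_j$.

(c) We have determined the exact set of pairs $(\mathrm{err}_{BS},\mathrm{err}_{SS})$ for uniform $T$ only. For regular $T$ with unequal priors, Theorem 3.1 gives a linear bound, and Example 2.4.3 shows that any such bound must depend on the priors. The exact set in that case remains open.

## REFERENCES

1. N. Ailon and M. Mohri, An efficient reduction of ranking to classification, arXiv:0710.2889.
2. M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin, Robust reductions from ranking to classification, *Mach. Learn.* **72** (2008), 139–153.
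3. J. Diestel and J. J. Uhl, Jr., *Vector Measures*, Amer. Math. Soc., Providence, 1977.
4. A. Dvoretzky, A. Wald, and J. Wolfowitz, Relations among certain ranges of vector measures, *Pacific J. Math.* **1** (1951), 59–74.
5. J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, pp. 69–87, Gordon and Breach, New York, 1970.
6. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.
7. D. Gale, A theorem on flows in networks, *Pacific J. Math.* **7** (1957), 1073–1082.
8. M. T. Gallegos and G. Ritter, Parameter estimation under ambiguity and contamination with the spurious model, *J. Multivariate Anal.* **97** (2006), 1221–1250.
9. E. Greenshtein and Y. Ritov, Asymptotic efficiency of simple decisions for the compound decision problem, *IMS Lecture Notes Monogr. Ser.* **57** (2009), 266–275.
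10. Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.
11. J. F. Hannan and H. Robbins, Asymptotic solutions of the compound decision problem for two completely specified distributions, *Ann. Math. Statist.* **26** (1955), 37–51.
12. Y. Liang and Y. Han, Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions, arXiv:2509.12584.
13. X.-L. Meng, Posterior predictive p-values, *Ann. Statist.* **22** (1994), 1142–1160.
14. F. Provost and T. Fawcett, Robust classification for imprecise environments, *Mach. Learn.* **42** (2001), 203–231.
15. G. Ritter and M. T. Gallegos, Bayesian object identification: Variants, *J. Multivariate Anal.* **81** (2002), 301–334.
16. R. Wang, Testing with p\*-values: Between p-values, mid p-values, and e-values, arXiv:2010.14010.
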